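# Near-Equivalence of Primal and Unrestricted Dual Simplex Algorithms for the Maximum Flow Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ahuja and Orlin converted every primal simplex algorithm for the maximum flow problem into a dual simplex algorithm, and proved the converse for a restricted class of dual algorithms. We prove a converse for all dual pivot rules. In a network with $n$ nodes and $m$ arcs, a dual run of $K$ pivots from the standard start can be converted into a primal run of at most $K+\min\{K,(n-1)/2\}$ pivots. The conversion is made after the dual run ends and takes $O(m\log n)$ time. The primal run starts at the zero flow, with a tree that the conversion selects. We also show that an excess of order $\min\{K,n\}$ is sometimes unavoidable for primal runs starting at the zero flow.

## 1. INTRODUCTION

In the maximum flow problem we wish to send as much flow as the arc capacities permit from a source $s$ to a sink $t$ (see Ahuja, Magnanti and Orlin [1993]). Both the primal and the dual simplex method have strongly polynomial specializations for it. Goldfarb and Hao [1990] gave a primal algorithm with at most $nm$ pivots, which Goldberg, Grigoriadis and Tarjan [1991] implemented in $O(nm\log n)$ time. Goldfarb and Chen [1997] and Armstrong et al. [1998] gave dual algorithms with at most $2nm$ pivots.

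Ahuja and Orlin [1997] showed that every primal algorithm has a dual counterpart with the same pivot count and running time. Their converse requires that every dual iterate can be made feasible by withdrawing flow along the tree path from $s$ to $t$. They maintain this property by always removing a most infeasible arc. The general dual simplex method may remove any infeasible arc, and its infeasibilities may then spread over the whole tree.

In this paper we remove this restriction and determine the cost of removing it, up to a constant factor. We assume a connected network with positive, finite capacities. In the *standard start* of the dual method, the return arc $(t,s)$ is the only nonbasic arc at its upper bound. Our results are as follows.

1. Every dual run of $K$ pivots from a standard start yields a primal run from the zero flow with at most $K+\min\{K,(n-1)/2\}$ pivots. Thus the count at most doubles, and it is $(1+o(1))K$ when $K/n\to\infty$. The bound extends to all dual feasible starts and to minimum cost circulations, if we add to $K$ the number of arcs that are initially nonbasic at their upper bounds (Theorem 2).

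2. For all $K\ge1$ and $n\ge2$, there is a network with such a dual run in which every primal run from the zero flow needs at least $K+\min\{\lfloor K/8\rfloor,\lfloor (n-2)/10\rfloor\}$ pivots (Theorem 3). Hence the unrestricted converse fails if the pivot count must be preserved exactly.

3. From any maximum flow, however computed, we can construct in $O(m\log n)$ time a primal run from the zero flow and a dual run from a standard start, each with at most $m-(n-1)/2$ pivots (Corollary 1).

These counts include degenerate pivots, and every primal entering arc strictly violates its optimality condition. Unlike the conversion of Ahuja and Orlin, ours is off-line. It reads the final solution before choosing the initial tree and the pivots. In particular, the third result does not give a faster way to compute a maximum flow.

The closest result on short pivot sequences is due to Borgwardt, De Loera and Finhold [2018], who proved that network flow polytopes have diameter at most $m+n-1$. Their walks are not required to improve an objective, so they need not be simplex runs. We borrow their idea of marking inserted arcs and protecting them by an invariant on the tree. Our choice of an entering arc by a smallest node label resembles the rule of Goldfarb and Hao, although the labels are different. Using a known solution or improving direction to guide pivots is also an established idea; see Fukuda and Terlaky [1999] and Kukharenko and Sanità [2023].

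Section 2 fixes notation, and Sections 3 and 4 describe the two simplex methods. Section 5 gives a procedure that empties a basic flow in few steps. Section 6 reverses this procedure to obtain the conversion, and then proves the lower bound.

## 2. PRELIMINARIES

Let $G=(N,A)$ be a connected directed network with $n\ge2$ nodes and $m$ arcs. Parallel arcs are allowed. Connectivity, trees and cycles ignore arc directions unless we say "directed". Each arc $e$ has a finite capacity $u_e>0$ and a cost $c_e$. The minimum cost circulation problem is

$$\text{Minimize}\quad \sum_{e\in A}c_ex_e \tag{1a}$$

subject to

$$\sum_{e\text{ leaving }i}x_e-\sum_{e\text{ entering }i}x_e=0\qquad\text{for all }i\in N, \tag{1b}$$

$$0\le x_e\le u_e\qquad\text{for all }e\in A. \tag{1c}$$

The *maximum flow problem* is the case in which a distinguished return arc $(t,s)$ has cost $-1$ and all other arcs have cost $0$. The capacity $M$ of the return arc strictly exceeds the maximum flow value. In this case we assume that $G$ remains connected without the return arc.

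A *basis structure* is a partition $(B,L,U)$ of $A$ in which $B$ is a spanning tree. Its flow is the unique solution of (1b) with $x_e=0$ on $L$ and $x_e=u_e$ on $U$. The structure is *primal feasible* if this flow satisfies (1c).

For node potentials $\pi$, let $c^\pi_{ij}=c_{ij}-\pi(i)+\pi(j)$. The structure is *dual feasible* if some $\pi$ satisfies

$$c^\pi_e=0\ \text{ on }B,\qquad c^\pi_e\ge0\ \text{ on }L,\qquad c^\pi_e\le0\ \text{ on }U. \tag{2}$$

It is *optimal* if it is both primal and dual feasible.

For an oriented cycle $W$, let $c(W)$ be the total cost of its forward arcs minus that of its backward arcs. We use the same notation for other arc weights. Note that $c^\pi(W)=c(W)$. We also use the fact that in a nonnegative circulation, each arc with positive flow lies on a directed cycle of such arcs.

Running times count arithmetic operations and comparisons. We need the following results of Sleator and Tarjan [1983] and Tarjan [1997].

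* A forest can be maintained under arc insertions and deletions in $O(\log n)$ amortized time per operation. Within the same bound we can find an arc of least residual capacity on a tree path, or send flow along that path.
* Within the same bound we can read or change a value stored at a node, add a constant to all values in one tree, or find a node of least value in one tree.
* Given nonnegative flows on $\mu$ arcs, we can reduce flow around directed cycles until the arcs with positive flow contain no directed cycle, in $O(n+\mu\log n)$ time.

## 3. THE PRIMAL SIMPLEX ALGORITHM

Let $(B,L,U)$ be primal feasible and let $e\notin B$. Orient the fundamental cycle $W$ of $e$ along $e$ if $e\in L$, and against $e$ if $e\in U$. The arc $e$ is *eligible* if $c(W)<0$.

A *primal pivot* adds an eligible arc $e$ to the tree and sends as much flow along $W$ as the bounds allow. One blocking arc $g$ then leaves the tree. It joins $U$ if it is forward in $W$, and $L$ if it is backward. We count the pivot even if no flow is sent or if $g=e$. An arc of $W$ is blocking exactly when moving it to the indicated bound gives a primal feasible structure.

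A *primal run* is a sequence of primal pivots ending at an optimal structure. It *starts at the zero flow* if initially $U=\emptyset$. To *construct* a run means to list its initial structure and its entering and leaving arcs.

In the maximum flow problem, $c(W)<0$ means that $(t,s)$ is a forward arc of $W$. Since no feasible flow has $x_{ts}=M$, this arc never blocks. It therefore belongs to the tree after every primal pivot.

We shall build primal runs backwards, using the following operation on a primal feasible structure. Choose $e\in U$ and orient its fundamental cycle $W$ *along* $e$. Add $e$ to the tree and send as much flow *against* $W$ as the bounds allow. Move a blocking arc $g$ to $L$ if it is forward in $W$, and to $U$ if it is backward. We call this operation a *withdrawal*.

After the withdrawal, $W$ is the fundamental cycle of $g$. It is oriented along $g$ if $g\in L$, and against $g$ if $g\in U$. So $g$ is eligible whenever $c(W)<0$. Moreover, $e$ is forward in $W$, and entering $g$ while moving $e$ to $U$ restores the original feasible structure. This proves the following lemma.

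**Lemma 1.** *If a withdrawal uses a cycle $W$ with $c(W)<0$, then its inverse is a primal pivot.*

## 4. THE DUAL SIMPLEX ALGORITHM

Let $(B,L,U)$ be dual feasible. A *dual pivot* selects any tree arc $g$ whose flow violates a bound, and makes it nonbasic at that bound. The candidates to enter are the nonbasic arcs in the fundamental cut of $g$ whose movement away from their bounds reduces the violation. Any candidate with the least $|c^\pi_e|$ may enter.

A *dual run* is a sequence of dual pivots ending at an optimal structure. We place no further condition on its choices. Observe that a dual pivot adds at most one arc to $U$.

For the maximum flow problem, a *standard start* is a structure with $U=\{(t,s)\}$. It is dual feasible with $\pi=0$. The passage from primal to dual runs is known, and we use it in the following form.

**Theorem A** (Ahuja and Orlin [1997]). *Consider a primal run for the maximum flow problem with $P\ge1$ pivots and with $(t,s)$ in every tree. Let its entering arcs be $e_1,\dots,e_P$ and its leaving arcs be $g_1,\dots,g_P$, and put $e_{P+1}=(t,s)$. In the initial structure, move $e_1$ to the tree and $(t,s)$ to $U$. From the resulting structure there is a dual run of $P$ pivots whose $i$th pivot replaces $g_i$ by $e_{i+1}$.*

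If the primal run starts at the zero flow, this dual run has a standard start.

## 5. DRAINING A BASIS STRUCTURE

In this section $H$ is a connected network on at most $n$ nodes, possibly with loops. It has positive capacities and positive arc *weights* $w$. We are given a primal feasible structure of $H$ with $L=\emptyset$ and $|U|=k$.

A *draining sequence* is a sequence of withdrawals from this structure such that

* every cycle used has $w(W)>0$;
* $U=\emptyset$ at the end; and
* the last withdrawal, if there is one, leaves the tree unchanged.

Call an arc *useful* if it lies on a directed cycle of $H$. Only useful arcs can carry flow, so the $k$ arcs of $U$ are useful. Let $\tau$ be the number of useful arcs in the initial tree. We shall find a draining sequence of length at most $k+\tau/2$.

### The Draining Procedure

The current tree defines node labels $d$, up to a common additive constant, by

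$$d(j)-d(i)=w_{ij}\qquad\text{for all }(i,j)\in B. \tag{3}$$

While $U\neq\emptyset$, the procedure selects an arc $e=(p,q)\in U$ whose head has the least label $d(q)$, and performs a withdrawal with $e$ entering. If $e$ is itself blocking, it is chosen to leave. Other ties are broken arbitrarily.

For the analysis, call the arcs of $B\cup U$ *live*. Call a node *active* if it lies on a directed cycle of live arcs, or can be reached from such a cycle by a directed path of live arcs.

**Lemma 2.** *The following statements hold throughout the procedure.*

*(a) An inactive node remains inactive. Both ends of an arc with positive flow are active. In particular, once the tail of an arc is inactive, that arc is not in $U$ and never joins $U$.*

*(b) If $(p,q)$ is selected, then $d(q)\le d(z)$ for every active node $z$.*

*(c) The cycle of every withdrawal has $w(W)>0$.*

**Proof.** Arcs of $L$ never enter, so the live set can only shrink. An arc with positive flow lies on a directed cycle of arcs with positive flow, and all of these are live. Arcs of $U$ have positive flow. This gives (a).

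For (b), let $z$ be an active node of least label. Some live arc $(y,z)$ has an active tail. If it were in $B$, then (3) would give $d(y)<d(z)$. It is therefore in $U$, and the selection rule gives $d(q)\le d(z)$.

For (c), the cycle consists of $e$ and the tree path from $q$ to $p$. Hence $w(W)=w_e+d(p)-d(q)$. Since $p$ is active, (b) shows that this is positive. ♦

We *mark* an arc when it enters. For a tree arc $(a,b)$, let $D(a,b)$ be the node set of the component of $B\setminus\{(a,b)\}$ that contains $b$. The key property of the procedure is the following.

**Invariant 1.** *If $(a,b)$ is a marked tree arc and $a$ is active, then $d(z)\ge d(b)$ for every active node $z\in D(a,b)$.*

**Lemma 3.** *The procedure maintains Invariant 1, and no arc enters twice.*

**Proof.** Initially no arc is marked. Suppose that the invariant holds when $e=(p,q)$ is selected, and let $(a,b)$ be a marked tree arc with $a$ active. Then

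$$q\notin D(a,b). \tag{4}$$

Indeed, $q$ is active, so $q\in D(a,b)$ would give $d(q)\ge d(b)>d(a)$, contrary to Lemma 2(b).

By (4), if the tree path from $q$ to $p$ uses $(a,b)$, it traverses it from $a$ to $b$. The arc is then forward in $W$, so it can leave only to $L$. The same is true of $e$. A marked arc with an inactive tail cannot join $U$, by Lemma 2(a). Thus no marked arc returns to $U$ in this withdrawal.

It remains to show that the invariant is preserved. If $g=e$, the tree is unchanged and the active set can only shrink, so there is nothing to prove.

Otherwise, deleting $g$ splits the old tree into a subtree $X$ containing $q$ and a subtree $Y$ containing $p$. The new tree joins them by $e$. The new labels $d'$ differ from $d$ by one constant on $X$ and by another on $Y$. By Lemma 2(b), every node $z\in X$ that is still active satisfies

$$d'(z)\ge d'(q)>d'(p). \tag{5}$$

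Consider a marked arc $(a,b)$ of the new tree whose tail is still active. Write $D'(a,b)$ for its set in the new tree.

*Case 1. $(a,b)=e$.* Then $D'(a,b)=X$, and (5) gives the claim.

*Case 2. $(a,b)$ lies in $X$.* By (4), $D'(a,b)=D(a,b)\cap X$. Label differences within $X$ have not changed, so the claim persists.

*Case 3. $(a,b)$ lies in $Y$.* The subtree $X$ contains $q$ and avoids $(a,b)$, so (4) gives $D(a,b)\subseteq Y$. Hence the claim persists for nodes of $D(a,b)$. If $p\notin D(a,b)$, then $D'(a,b)=D(a,b)$ and we are done. Otherwise $D'(a,b)=D(a,b)\cup X$. Since $p$ was active before the withdrawal, $d(p)\ge d(b)$, and so $d'(p)\ge d'(b)$. Now (5) gives the claim for the nodes of $X$. ♦

Thus the procedure stops after at most $k+\tau$ withdrawals. Its last withdrawal produces the zero flow, so the entering arc is blocking and the tree does not change. Together with Lemma 2(c), this shows that the procedure yields a draining sequence.

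### Halving the Excess

The *imbalance* of a node is the total capacity of the useful arcs directed into it minus that of the useful arcs directed out of it.

**Lemma 4.** *If node $q$ has positive imbalance, then some useful arc with head $q$ never enters.*

**Proof.** At least one useful arc has head $q$. We may therefore assume that some arc with head $q$ is selected. Consider the first time this happens. By (1b) and the positive imbalance, some useful arc $(y,q)$ is below its capacity, so it is not in $U$. It has not entered earlier.

If it is in $L$, it never enters. If it is in $B$, then $d(y)<d(q)$, so $y$ is inactive by Lemma 2(b). By Lemma 2(a), the arc again never enters. ♦

**Lemma 5.** *A draining sequence of length at most $k+\tau/2$ can be found in $O((n+k)\log n)$ time.*

**Proof.** We first arrange that at least $\tau$ nodes have nonzero imbalance. The useful tree arcs form a forest. Root each of its components, so that exactly $\tau$ nodes have a parent arc. Process these nodes with children before parents. If the current imbalance of a node is zero, increase the capacity of its parent arc by a small $\varepsilon>0$. No later change affects that node. Only capacities of tree arcs are raised, so the initial structure keeps its flow and remains feasible.

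There are finitely many basis structures, and the flow of each is affine in $\varepsilon$. Hence, for sufficiently small $\varepsilon$, every structure that is feasible for the new capacities is feasible for the old ones. Since blocking arcs are characterized by the feasibility of the next structure, a draining sequence for the new capacities is also one for the old. We treat $\varepsilon$ symbolically, comparing numbers $\alpha+\beta\varepsilon$ lexicographically.

At least $\tau/2$ nodes now have nonzero imbalances of the same sign. Reversing every arc of $H$ changes the sign of each imbalance. It preserves circulations, useful arcs, withdrawals and the weights of their cycles. We may therefore assume that at least $\tau/2$ nodes have positive imbalance.

Now apply the procedure. Only the $k+\tau$ useful arcs can enter, and each enters at most once by Lemma 3. By Lemma 4, at least $\tau/2$ of them never enter. This proves the bound on the length.

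The useful arcs are found in linear time from the strong components of $H$, and the perturbation also takes linear time. During the procedure, each node stores the list of arcs of $U$ directed into it, its label, and a key. The key equals the label if the list is nonempty, and is infinite otherwise.

A withdrawal needs one search for a least key, one path search and one path update. It also needs at most one deletion and one insertion of a tree arc, one shift of the labels and keys in $X$, and two updates of individual keys. By the results quoted in Section 2, this takes $O(\log n)$ amortized time. ♦

## 6. NEAR-EQUIVALENCE OF PRIMAL AND DUAL RUNS

We now return to the network $G$. To apply Lemma 5, we need positive weights that represent the costs, and we need to bound $\tau$ in terms of $k$.

### Positive Weights

The weights can be constructed once directed cycles of zero cost have been removed. The two cycle cancellations used for this are standard (Sleator and Tarjan [1983], Tarjan [1991]).

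**Lemma 6.** *Let $x$ be a feasible circulation, and let $\pi$ be such that $x_e=0$ when $c^\pi_e>0$ and $x_e=u_e$ when $c^\pi_e<0$. Let $Z$ be a connected spanning set of arcs of zero reduced cost that contains every arc with $c_e^\pi=0$ and $x_e>0$. In $O(m+|Z|\log n)$ time we can find an optimal structure $(B,L,U)$ with*

$$B\cup U\subseteq Z\cup\{e:c^\pi_e<0\},$$

*and positive weights $w$ on $B\cup U$ such that $w(W)=-c(W)$ for every oriented cycle $W$ in $B\cup U$.*

**Proof.** First reduce flow around directed cycles of $Z$ until its arcs with positive flow contain no directed cycle.

Call an arc *free* if its flow is strictly between its bounds. All free arcs are in $Z$. Insert them one at a time into a forest. When an arc closes a cycle, send flow around that cycle until some arc reaches a bound, and discard the arcs that are no longer free. This stage changes only positive flows, so it creates no directed cycle of positive flow in $Z$.

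Let $Z^+$ be the set of arcs of $Z$ that now have positive flow. Extend the forest of free arcs to a maximal forest of $Z^+$, and then to a spanning tree $B\subseteq Z$. Put each remaining arc of $G$ in $L$ or $U$ according to its flow. No flow outside $Z$ has changed, so (2) holds. The structure is therefore optimal, and it satisfies the stated inclusion.

Each arc of $Z^+\setminus B$ has its fundamental cycle within $Z^+$. Consequently, every cycle of $B\cup Z^+$ lies in $Z^+$, and $B\cup Z^+$ has no directed cycle. Let $\rho:N\to\{1,\dots,n\}$ be a topological numbering of $B\cup Z^+$.

All other arcs of $B\cup U$ have negative reduced cost. Let $\gamma$ be the least absolute value of these reduced costs, with $\gamma=1$ if there are none. Define

$$w_{ij}=-c^\pi_{ij}+\frac{\gamma}{n}\bigl(\rho(j)-\rho(i)\bigr). \tag{6}$$

On $B\cup Z^+$, the first term is zero and the second is positive. On the other arcs of $B\cup U$, the first term is at least $\gamma$ and the second exceeds $-\gamma$. Thus $w>0$. The second term sums to zero around any cycle, so $w(W)=-c(W)$. The time bound follows from Section 2. ♦

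### The Reduced Network

Let $H=(N,B\cup U)$ have the structure and weights given by Lemma 6, and let $k=|U|$. We apply the following two operations for as long as possible. A loop counts twice in the degree of its node.

*Operation 1.* Delete a node of degree one together with its arc. This arc is in the tree and has zero flow in every circulation.

*Operation 2.* Suppose that node $j$ has degree two, with distinct arcs $(i,j)$ and $(j,l)$. They carry equal flow, and at least one of them is in the tree. If one is in $U$, its capacity is no larger than the other's, and we call it the *representative*. Otherwise, let the representative be either arc of least capacity. Replace $j$ and the two arcs by a single arc $(i,l)$. Give it the sum of their weights, and the capacity and basis status of the representative.

The operations preserve $k$ and take linear time in total. A feasible structure of the smaller network lifts to one of the larger network as follows. The representative takes the status of the new arc, and the other removed arc goes into the tree. An arc deleted by Operation 1 also goes into the tree. This lifting preserves fundamental cycles, their orientations and their weights, so it carries draining sequences to draining sequences.

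Suppose that neither operation applies. If one node remains, then $\tau=0$. Otherwise there are $n'\ge2$ nodes, each of degree at least two, and $n'-1+k$ arcs. Hence

$$\sum_i(\deg(i)-2)=2k-2,$$

and at most $2k-2$ nodes have degree three or more. An end of a useful tree arc has distinct incoming and outgoing arcs. Since Operation 2 does not apply, its degree is at least three. The useful tree arcs form a forest on such nodes, so $\tau\le\min\{2k,n-1\}$. Applying Lemma 5 to the reduced network and lifting the result, we obtain the next lemma.

**Lemma 7.** *The network $H$ has a draining sequence of length at most $k+\min\{k,(n-1)/2\}$, which can be found in $O((n+k)\log n)$ time.*

### The Conversion

**Theorem 1.** *Suppose we are given an optimal structure for (1) with $k$ nonbasic arcs at their upper bounds. In $O(m+(n+k)\log n)$ time we can construct a primal run that starts at the zero flow and has at most*

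$$k+\min\{k,(n-1)/2\}$$

*pivots. The construction chooses the initial tree. For the maximum flow problem, every tree of the run contains $(t,s)$.*

**Proof.** Let $(B^*,L^*,U^*)$ be the given structure, with potentials $\pi$. Apply Lemma 6, taking for $Z$ the arcs of $B^*\cup U^*$ with zero reduced cost. The resulting optimal structure has $B\cup U\subseteq B^*\cup U^*$. Since $|B|=|B^*|$, it has $|U|\le k$.

Take the draining sequence of Lemma 7, and extend its structures to $G$ by keeping the arcs outside $H$ at their lower bounds. Each cycle used has $c(W)=-w(W)<0$. By Lemma 1, the sequence read backwards consists of primal pivots. It starts with $U=\emptyset$ and ends at an optimal structure of $G$, so it is the required run.

For the maximum flow problem, $(t,s)$ is in the tree after every pivot, as noted in Section 3. The first pivot does not change the tree, so $(t,s)$ is also in the initial tree. If there are no pivots, the initial structure is optimal with $U=\emptyset$. Then $(t,s)$ must be in the tree, since in $L$ it would be eligible. ♦

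The main result of the paper now follows.

**Theorem 2.** *Consider a dual run of $K$ pivots, with arbitrary choices of leaving arcs and arbitrary tie-breaking among entering arcs.*

*1. Suppose that it solves a maximum flow problem from a standard start. From its final structure we can construct, in $O(m\log n)$ time, a primal run from the zero flow with at most $K+\min\{K,(n-1)/2\}$ pivots. The construction chooses the initial tree.*

*2. For any problem (1) and any dual feasible start, the same holds with $K+h$ in place of $K$. Here $h$ is the size of the initial set $U$, not counting the return arc in a maximum flow problem.*

**Proof.** Each dual pivot adds at most one arc to $U$. In a maximum flow problem, the return arc is not in the final set $U$. That set therefore has $k\le K+h$ arcs, where $h=0$ for a standard start. Apply Theorem 1. The time bound follows from $n-1+k\le m$. ♦

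The term $h$ is needed. If $s$ and $t$ are joined by $h$ parallel arcs, the dual method may start at the optimum, whereas a primal run from the zero flow needs $h$ pivots.

Theorem 1 uses only an optimal solution, so it also applies to algorithms that do not pivot.

**Corollary 1.** *Given any maximum flow, we can construct in $O(m\log n)$ time a primal run from the zero flow and a dual run from a standard start, each with at most $m-(n-1)/2$ pivots. The construction chooses both initial trees.*

**Proof.** Ignore the return arc for the moment. Let $S$ be the set of nodes reachable from $s$ in the residual network, and let $R$ be the node set of the component of $G-S$ that contains $t$. The set $S$ induces a connected network, and every component of $G-S$ is adjacent to $S$. So both $R$ and $N\setminus R$ induce connected networks. All arcs entering $R$ are saturated, and all arcs leaving $R$ are empty.

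Set $\pi=0$ on $R$ and $\pi=1$ elsewhere, and restore the return arc. Its reduced cost is zero, so the set $Z$ of all arcs of zero reduced cost is connected and spanning. Lemma 6 gives an optimal structure, which has $k\le m-n+1$. Theorem 1 then gives a primal run with at most $m-n+1+(n-1)/2$ pivots.

If this run has a pivot, Theorem A gives the dual run. Otherwise its only structure is optimal and has $U=\emptyset$. The fundamental cut of $(t,s)$ then contains other arcs, all directed towards the side of $s$. Put one of them in the tree in place of $(t,s)$, and move $(t,s)$ to $U$. This is a standard start, and a single dual pivot undoes the exchange. ♦

For example, the algorithm of Orlin [2013] allows these runs to be constructed from scratch in $O(nm)$ time. For integer capacities bounded by a polynomial in $n$, the algorithm of Chen et al. [2022] gives $m^{1+o(1)}$ time with high probability. For the same capacities, the recent preprint of Wice [2026] gives $m\log^{O(1)}n$ expected time.

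### A Lower Bound

We finally show that the excess in Theorem 2 has the right order.

**Theorem 3.** *Let $K\ge1$, $n\ge2$ and $r=\min\{\lfloor K/8\rfloor,\lfloor(n-2)/10\rfloor\}$. There is a maximum flow problem on $n$ nodes, possibly with parallel arcs, for which the following statements hold.*

*1. Every primal run from the zero flow has at least $K+r$ pivots, whatever its initial tree.*

*2. Some dual run from a standard start has exactly $K$ pivots.*

**Proof.** Table 1 defines a subnetwork with 18 arcs on the nodes $s$, $t$ and the inner nodes $1,\dots,10$.

| Class | Arcs | Capacities |
|---|---|---|
| $C_1$ | $(s,1),(s,2),(s,3)$ | $6,4,6$ |
| $C_2$ | $(1,4),(3,7),(5,8),(6,10)$ | $4,4,4,4$ |
| $C_3$ | $(8,t),(9,t),(10,t)$ | $6,4,6$ |
| thin | $(1,5),(2,5),(2,6),(3,6)$ | $3$ each |
| thin | $(4,8),(4,9),(7,9),(7,10)$ | $3$ each |

*Table 1. The subnetwork used for the lower bound.*

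Take $r$ copies that share only $s$ and $t$. Add $K-8r$ *direct arcs* $(s,t)$ of capacity one, and add the return arc. Bring the number of nodes up to $n$ by attaching leaves to $s$.

In each copy, the thin arcs form one tree on $X=\{1,2,3,5,6\}$ and another on $Y=\{4,7,8,9,10\}$. The classes $C_1$, $C_2$ and $C_3$ lead from $s$ to $X$, from $X$ to $Y$, and from $Y$ to $t$, respectively. Each is a cut of capacity 16.

Saturating all three classes and sending 2 units on each thin arc gives a feasible flow. Hence every maximum flow saturates all three classes. Since the thin arcs form a forest, their flows are then determined. So the maximum flow is unique. Let $v^*$ be its value.

*Primal runs.* The final tree of a primal run contains $(t,s)$. Remove this arc and root the two remaining trees at $s$ and $t$. Counting parent arcs shows that each copy has exactly ten tree arcs, and that no direct arc is in the tree.

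The other eight arcs of each copy have positive flow, so they are in $U$. None of them is thin, because thin arcs are not saturated. The direct arcs are also in $U$. Each of these $K$ arcs must have been the leaving arc of some pivot.

Now consider the first pivot that changes the flow in a given copy. Its cycle consists of $(t,s)$ and a path from $s$ to $t$ within that copy. The copy carries no flow yet, so the path is directed. It passes through one of the nodes $4,5,6,7$, and therefore uses a thin arc. Thin arcs have smaller capacity than all other arcs of the copy, so the leaving arc is thin. This accounts for $r$ further pivots and proves the first statement.

*A dual run.* Let $F_0$ be the forest consisting of the arcs at the added leaves and, in each copy, the thin arcs together with $(s,2)$ and $(5,8)$. It has two components, one containing $s$ and the other $t$. The cut between them meets each copy in $C_3$. Throughout, we exclude the return arc from such cuts.

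List $K$ pairs $(e_i,g_i)$ as follows. Go through Table 2 once for each copy, and then append the pair $(e,e)$ for each direct arc $e$. Put $F_i=(F_{i-1}\cup\{e_i\})\setminus\{g_i\}$.

| Step | $e_i$ | $g_i$ | Cut of $F_i$ in this copy |
|---|---|---|---|
| 1 | $(10,t)$ | $(10,t)$ | $C_3$ |
| 2 | $(9,t)$ | $(9,t)$ | $C_3$ |
| 3 | $(8,t)$ | $(s,2)$ | $C_1$ |
| 4 | $(s,3)$ | $(s,3)$ | $C_1$ |
| 5 | $(s,1)$ | $(5,8)$ | $C_2$ |
| 6 | $(6,10)$ | $(6,10)$ | $C_2$ |
| 7 | $(3,7)$ | $(3,7)$ | $C_2$ |
| 8 | $(1,4)$ | $(1,4)$ | $C_2$ |

*Table 2. The exchanges within one copy.*

Each $F_i$ is a forest with two components. Its cut consists of the direct arcs and one class from each copy. This cut has capacity $v^*$, and all its arcs lead from the side of $s$ to the side of $t$. The table also shows that $e_i$ lies in the cut of $F_{i-1}$, that $g_i$ lies in the cut of $F_i$, and that $e_i\notin\{g_1,\dots,g_{i-1}\}$.

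For $1\le i\le K$, let the $i$th structure have

$$B=F_{i-1}\cup\{e_i\},\qquad U=\{(t,s),g_1,\dots,g_{i-1}\}.$$

Each is dual feasible with $\pi=0$, and the first is a standard start. In the $i$th structure, the cut of $F_i$ carries $M>v^*$ units and its only tree arc is $g_i$. So $g_i$ exceeds its capacity and may leave.

For $i<K$, the arc $e_{i+1}$ lies in this cut, belongs to $L$, and has zero reduced cost. It may therefore enter, which gives the next structure. For $i=K$, all other arcs of the cut are in $U$. The return arc is then the only candidate, and it enters. The resulting structure agrees with the maximum flow on all nonbasic arcs, so it is primal feasible and hence optimal. ♦

Theorems 2 and 3 show that, in the worst case, passing from an unrestricted dual run with a standard start to a primal run from the zero flow costs $\Theta(\min\{K,n\})$ additional pivots as $K$ and $n$ grow. The worst ratio of the two pivot counts lies between $9/8$ and $2$, whereas Theorem A shows that the opposite passage costs nothing. We leave open the exact ratio, and whether a comparable bound holds when the initial primal structure is prescribed or the conversion must proceed pivot by pivot.

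## REFERENCES

Ahuja, R. K., T. L. Magnanti, and J. B. Orlin. 1993. *Network Flows: Theory, Algorithms, and Applications*. Prentice Hall, Englewood Cliffs, NJ.

Ahuja, R. K., and J. B. Orlin. 1997. Equivalence of the primal and dual simplex algorithms for the maximum flow problem. *Operations Research Letters* **20**, 101–108.

Armstrong, R. D., W. Chen, D. Goldfarb, and Z. Jin. 1998. Strongly polynomial dual simplex methods for the maximum flow problem. *Mathematical Programming* **80**, 17–33.

Borgwardt, S., J. A. De Loera, and E. Finhold. 2018. The diameters of network-flow polytopes satisfy the Hirsch conjecture. *Mathematical Programming* **171**, 283–309.

Chen, L., R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. 2022. Maximum flow and minimum-cost flow in almost-linear time. arXiv:2203.00671.

Fukuda, K., and T. Terlaky. 1999. On the existence of a short admissible pivot sequence for feasibility and linear optimization problems. *Pure Mathematics and Applications* **10**, 431–447.

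Goldberg, A. V., M. D. Grigoriadis, and R. E. Tarjan. 1991. Use of dynamic trees in a network simplex algorithm for the maximum flow problem. *Mathematical Programming* **50**, 277–290.

Goldfarb, D., and W. Chen. 1997. On strongly polynomial dual simplex algorithms for the maximum flow problem. *Mathematical Programming* **78**, 159–168.

Goldfarb, D., and J. Hao. 1990. A primal simplex algorithm that solves the maximum flow problem in at most $nm$ pivots and $O(n^2m)$ time. *Mathematical Programming* **47**, 353–365.

Kukharenko, K., and L. Sanità. 2023. On the number of degenerate simplex pivots. arXiv:2311.15799.

Orlin, J. B. 2013. Max flows in $O(nm)$ time, or better. *Proceedings of the 45th ACM Symposium on Theory of Computing*, 765–774.

Sleator, D. D., and R. E. Tarjan. 1983. A data structure for dynamic trees. *Journal of Computer and System Sciences* **26**, 362–391.

Tarjan, R. E. 1991. Efficiency of the primal network simplex algorithm for the minimum-cost circulation problem. *Mathematics of Operations Research* **16**, 272–291.

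Tarjan, R. E. 1997. Dynamic trees as search trees via Euler tours, applied to the network simplex algorithm. *Mathematical Programming* **78**, 169–177.

Wice, A. 2026. Maximum flow and minimum-cost flow in near-linear time. arXiv:2612.21496.
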